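\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\CE}{\mathcal{CE}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\MD}{M_{\mathcal{D}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\he}{\hat{\varepsilon}}

\title{Learning Competitive Equilibria in Pruned Markets:\\
A Short Proof of a Corrected Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Areyan Viqueira, Cousins, and Greenwald on
learning the competitive equilibria (CE) of a noisy combinatorial market while
pruning value queries. The theorem asserts an error bound and two inclusions
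between sets of approximate CE. It cannot be proved as stated: in a market with
one good and two buyers, one of the inclusions fails on every run. We therefore
prove a corrected theorem, with the same algorithm, hypotheses, and success
probability, and no loss in the constants. The inclusions hold when deviations
are confined to unpruned bundles. Guarantees against all deviations hold if
pruned values are underestimated in one direction and overestimated in the
other. Beyond Hoeffding's inequality, the proof needs two identities and one
chain of inequalities. We also show that the original inclusions would force
every value, pruned or not, to be learned accurately.
\end{abstract}

\section{Introduction}

In a combinatorial market, buyers have values for bundles of indivisible goods.
A competitive equilibrium (CE) is an allocation, together with prices, that
neither a buyer nor the seller would like to change. Areyan Viqueira, Cousins,
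and Greenwald~\cite{ACG} study how to learn CE when value queries return noisy
answers. Their Elicitation Algorithm with Pruning (EAP) samples in rounds, and
abandons a buyer--bundle pair once it is confident that no welfare-maximizing
allocation uses the pair.

Their main result~\cite[Theorem~4]{ACG} makes two high-probability claims about
the true market $\MD$ and the market $\hat M$ that EAP returns. Part~1 says that
each estimate is within its own reported error. Part~2 says that
\begin{equation}\label{eq:claim}
\CE(\MD)\subseteq\CE_{2\he}(\hat M)\subseteq\CE_{4\he}(\MD),
\tag{$\star$}
\end{equation}
where $\CE_\alpha$ denotes the $\alpha$-approximate CE and $\he$ is the error of
the \emph{last} round.

Our aim is a simpler proof of this result. We do not prove it at its stated
strength, because \textbf{\eqref{eq:claim} is false}
(Theorem~\ref{thm:counter}). The argument in~\cite{ACG} infers from the absence
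of a pair in every CE allocation that its value need not be known accurately.
But prices must also deter buyers from bundles they do not receive, so a pruned
value can determine an equilibrium price. No other pruning rule avoids this
difficulty, since \eqref{eq:claim} implies that all values are known to within
$4\he$ (Theorem~\ref{thm:converse}).

What we prove instead is Theorem~\ref{thm:main}. It contains part~1 unchanged,
and \eqref{eq:claim} with approximate equilibrium tested on the unpruned pairs.
It also gives both directions against arbitrary deviations, using a pessimistic
market $M^-$ and an optimistic market $M^+$ that cost no additional samples:
\[
\CE(\MD)\subseteq\CE_{2\he}(M^-),\qquad
\emptyset\neq\CE(M^+)\subseteq\CE_{2\he}(\MD).
\]
Thus EAP's samples do suffice to find a $2\he$-approximate CE of the true market.

The route in~\cite{ACG} passes through a perturbation lemma for optimal welfare,
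a pruning lemma that applies it to a market and to a submarket, and an
approximate first welfare theorem. We use none of these. The single chain
\eqref{eq:chain} below handles pruning in all rounds at once, for both the true
and the optimistic market. The only outside result we invoke is Hoeffding's
inequality.

\paragraph{Related Work.}
The model and algorithms are from~\cite{ACG}, and our Lemma~\ref{lem:transfer}
is a one-sided form of the calculation behind Theorem~1 there. All our references
to that work are to its arXiv text. We know of no other proof, and no earlier
correction, of its Theorem~4.

The closest precedent is due to Mishra, Cousins, and Greenwald~\cite{MCG}. They
refute the analogue of \eqref{eq:claim} for regret pruning in simulation-based
games, and show that exact pure equilibria of either the true or the empirical
game are $2\eps$-equilibria of the other. Our two inclusions have that shape. In
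markets, however, even this weaker statement fails for $\hat M$, which is why we
use two markets.

Pricing by upper confidence bounds is not our idea. Jagadeesan et
al.~\cite{JWWJS} show, for matching with transfers, that an outcome stable under
optimistic utilities has instability at most the total confidence width of the
matched pairs; see also Erginbas et al.~\cite{EPR}. We combine this principle
with the fact that an optimistic equilibrium never uses a pair pruned by EAP.
The proof of that fact compares an upper with a lower confidence bound, as in
action elimination for bandits~\cite{EMM}. Finally, using valuations themselves
as personalized bundle prices is a standard device; see~\cite{BO} for the
existence of CE and~\cite{BLS} for prices imputed from learned valuations.

\section{Model}

Fix a finite set $G$ of goods and a set $N$ of $n$ buyers. A \emph{market} $M$
gives each buyer $i$ a valuation $v_i:2^G\to\mathbb{R}_{\ge0}$ with
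$v_i(\emptyset)=0$. Markets $M'$, $\hat M$, $M^\pm$ have valuations $v'$,
$\hat v$, $v^\pm$. We write
$\|M-M'\|_\infty=\max_{i,S}|v_i(S)-v'_i(S)|$.

An \emph{allocation} $\A=(S_1,\dots,S_n)$ is a list of disjoint bundles. Its
\emph{welfare} is $w_M(\A)=\sum_i v_i(S_i)$, and $w^*(M)$ is the largest welfare
of any allocation. We say that $\A$ \emph{lies in} a set of pairs
$\I\subseteq N\times2^G$ if $(i,S_i)\in\I$ for every buyer $i$, including those
with $S_i=\emptyset$.

An \emph{outcome} $(\A,\Pc)$ adds a price function $P_i:2^G\to\mathbb{R}_{\ge0}$
for each buyer. At a given outcome, buyer $i$'s \emph{gain} from switching to
bundle $T$ is
\[
g_i^M(T)=\bigl(v_i(T)-P_i(T)\bigr)-\bigl(v_i(S_i)-P_i(S_i)\bigr).
\]

\begin{definition}[Approximate Competitive Equilibrium]
An outcome is \emph{revenue-maximizing} (RM) if
$\sum_iP_i(U_i)\le\sum_iP_i(S_i)$ for every allocation $\U$. For $\alpha\ge0$,
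the set $\CE_\alpha(M)$ consists of the RM outcomes with $g_i^M(T)\le\alpha$ for
all $(i,T)$, and $\CE(M)=\CE_0(M)$. The set $\CE^{\I}_\alpha(M)$ consists of the
RM outcomes whose allocation lies in $\I$ and that have $g_i^M(T)\le\alpha$ for
all $(i,T)\in\I$.
\end{definition}

Every market has a CE: take a welfare-maximizing allocation and $P_i=v_i$.
Conversely, every CE allocation $\A$ maximizes welfare (the first welfare
theorem), since for any allocation $\U$,
\begin{equation}\label{eq:fwt}
w_M(\U)-w_M(\A)=\sum_i g_i^M(U_i)+\sum_i\bigl(P_i(U_i)-P_i(S_i)\bigr)\le0 .
\end{equation}
RM does not involve valuations, so only the gains change when an outcome is
moved to another market.

\begin{lemma}[One-Sided Approximation]\label{lem:transfer}
Fix an outcome and a pair $(i,T)$. If $v'_i(T)\le v_i(T)+a$ and
$v'_i(S_i)\ge v_i(S_i)-b$, then $g_i^{M'}(T)\le g_i^M(T)+a+b$.
\end{lemma}

\begin{proof}
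Let $e_i=v'_i-v_i$. The prices cancel, leaving
\begin{equation}\label{eq:gain}
g_i^{M'}(T)-g_i^M(T)=e_i(T)-e_i(S_i),
\end{equation}
which is at most $a+b$.
\end{proof}

Two applications with $a=b=\eps$ recover \cite[Theorem~1]{ACG} in full: if
$\|M-M'\|_\infty\le\eps$, then
$\CE(M)\subseteq\CE_{2\eps}(M')\subseteq\CE_{4\eps}(M)$.

\section{Learning Methodology}

In a noisy market, values $v_i(S,x)\in[0,c]$ depend on a random condition
$x\sim\D$, where $c>0$ and $v_i(\emptyset,x)=0$. The market to be learned is the
\emph{expected market} $\MD$, with valuations
$v_i(S)=\mathbf{E}_{x\sim\D}[v_i(S,x)]$.

\subsection{Pruning Algorithm}

EAP~\cite[Algorithm~1]{ACG} is given a finite schedule of sample sizes $t_k$,
failure probabilities $\delta_k\in(0,1)$, and pruning budgets, along with a
target error. Initially all pairs are \emph{active}: $\I_1=N\times2^G$. Round
$k$ proceeds as follows.

\begin{enumerate}
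\item Draw $t_k$ fresh independent conditions. For each $(i,S)\in\I_k$, let
$\hat v_i^k(S)$ be the sample mean of $v_i(S,\cdot)$. Set
$\eps_k=c\sqrt{\ln(2|\I_k|/\delta_k)/(2t_k)}$.

\item Stop if $\eps_k$ meets the target or the schedule is exhausted.

\item Write $\hat w_k(\A)=\sum_i\hat v_i^k(S_i)$, and let $W_k$ be the maximum
of $\hat w_k$ over allocations lying in $\I_k$. Select any active pairs as
candidates, within the budget. Form $\I_{k+1}$ from $\I_k$ by \emph{pruning}
each candidate $(i,S)$ with
\begin{equation}\label{eq:test}
\hat v_i^k(S)+w^\diamond_{(i,S)}+2n\eps_k<W_k .
\end{equation}
\end{enumerate}

Here $w^\diamond_{(i,S)}$ is any upper bound on the empirical welfare that the
other buyers can obtain from $G\setminus S$. We use only that
$\hat w_k(\A)\le\hat v_i^k(S)+w^\diamond_{(i,S)}$ whenever $\A$ lies in $\I_k$
and $S_i=S$. In particular, an allocation attaining $W_k$ survives the round, so
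the next round is well defined.\footnote{One could also read Line~9 of
\cite[Algorithm~1]{ACG} as letting previously pruned pairs enter $W_k$, with
value zero or with their last estimates. The Appendix shows that our results
hold under these readings too.}

Let $K$ be the last round executed, and put $\I=\I_K$ and $\he=\eps_K$. For each
pair, EAP returns the estimate $\hat v_i(S)$ and error $\he_{i,S}$ from the last
round in which the pair was active. These estimates form the market $\hat M$.

\begin{definition}[Pessimistic and Optimistic Markets]
The market $M^-$ agrees with $\hat M$ on $\I$ and has value zero elsewhere. The
market $M^+$ has $v_i^+(\emptyset)=0$ and, for $S\ne\emptyset$,
\[
v_i^+(S)=\min\{\hat v_i^k(S)+\eps_k:\ k\le K,\ (i,S)\in\I_k\}.
\]
\end{definition}

\subsection{Guarantees}

Call a run \emph{accurate} if $|\hat v_i^k(S)-v_i(S)|\le\eps_k$ for all $k\le K$
and $(i,S)\in\I_k$.

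\begin{lemma}[Pruned Allocations]\label{lem:prune}
In an accurate run, every allocation $\A$ that does not lie in $\I$ satisfies
$w_{M^+}(\A)<w^*(\MD)$.
\end{lemma}

\begin{proof}
Let $k$ be the first round in which some pair $(i,S_i)$ of $\A$ is pruned. Then
$\A$ lies in $\I_k$, and
\begin{equation}\label{eq:chain}
w_{M^+}(\A)\le\hat w_k(\A)+n\eps_k<W_k-n\eps_k\le w^*(\MD).
\end{equation}
The three steps use, in order, the definition of $M^+$, the test
\eqref{eq:test} for $(i,S_i)$, and accuracy on an allocation attaining $W_k$.
\end{proof}

\begin{theorem}[Corrected EAP Guarantees]\label{thm:main}
With probability at least $1-\sum_k\delta_k$, all of the following hold:
\begin{enumerate}
\item $|\hat v_i(S)-v_i(S)|\le\he_{i,S}$ for every $(i,S)\in N\times2^G$;
\item $\CE(\MD)\subseteq\CE^{\I}_{2\he}(\hat M)\subseteq\CE^{\I}_{4\he}(\MD)$;
\item $\CE(\MD)\subseteq\CE_{2\he}(M^-)$ and
      $\CE(M^+)\subseteq\CE_{2\he}(\MD)$.
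\end{enumerate}
\end{theorem}

\begin{proof}
Hoeffding's inequality~\cite{H} states that the mean of $t$ i.i.d.\ variables in
$[0,c]$ is farther than $r$ from its expectation with probability at most
$2e^{-2tr^2/c^2}$. Condition on a history that reaches round $k$. Then $\I_k$ is
fixed, and each active pair errs by more than $\eps_k$ with probability at most
$\delta_k/|\I_k|$. Summing over pairs and rounds, the run is accurate with
probability at least $1-\sum_k\delta_k$. Assume that it is. Part~1 is then
immediate.

Accuracy gives $v\le v^+$ everywhere. By Lemma~\ref{lem:prune}, an allocation
$\A$ not lying in $\I$ has
\[
w_{\MD}(\A)\le w_{M^+}(\A)<w^*(\MD)\le w^*(M^+),
\]
so it is optimal in neither market. By \eqref{eq:fwt}, every CE allocation of
$\MD$ or of $M^+$ lies in $\I$. Each inclusion is now an instance of
Lemma~\ref{lem:transfer}:
\begin{itemize}
\item Between $\MD$ and $\hat M$, in either direction, take $a=b=\he$, since
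$|\hat v-v|\le\he$ on $\I$.
\item From $\MD$ to $M^-$, take $a=b=\he$, since $v^-\le v+\he$ everywhere and
$v^-\ge v-\he$ on $\I$.
\item From $M^+$ to $\MD$, take $a=0$ and $b=2\he$, since $v\le v^+$ everywhere
and $v\ge v^+-2\he$ on $\I$. \qedhere
\end{itemize}
\end{proof}

When nothing is pruned, part~2 is exactly \eqref{eq:claim}. In general, part~1
and Lemma~\ref{lem:transfer} also give \eqref{eq:claim} with
$\max_{i,S}\he_{i,S}$ in place of $\he$. The proof never alters a price, so the
inclusions remain valid within any class of pricings, such as linear ones,
although a CE need not exist within that class.

If the first inclusion is allowed to change prices, then a single learned market
serves for both directions, against all deviations and with the constants of
\eqref{eq:claim}.

\begin{corollary}[Both Inclusions, up to Repricing]\label{cor:single}
In an accurate run, let $\mathcal{C}$ be the set of outcomes in
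$\CE_{2\he}(M^+)$ whose allocation lies in $\I$. Then every CE allocation of
$\MD$ occurs in some outcome of $\mathcal{C}$, and
$\mathcal{C}\subseteq\CE_{4\he}(\MD)$. (See the Appendix.)
\end{corollary}

\section{A Counterexample}

We now show that a correction is needed. The example is a single-good auction,
in which the lowest equilibrium price is the loser's value, and this is a value
that EAP stops estimating.

\begin{theorem}[Failure of the Original Inclusions]\label{thm:counter}
There is an input satisfying the hypotheses of \cite[Theorem~4]{ACG}, with
$\sum_k\delta_k=1/10$, on which \eqref{eq:claim} fails with probability one. Each
of its two inclusions fails with probability at least $1/2$, already for linear
prices.
\end{theorem}

\begin{proof}
Take one good, two buyers, and $c=1$. Let $x$ be uniform on $\{0,1/2\}$, with
$v_1(G,x)=1$ and $v_2(G,x)=x$, so that $v_2(G)=1/4$. Run EAP with
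$(t_1,t_2)=(201,10^8)$, $\delta_1=\delta_2=1/20$, target error $1/100$, all
pairs as candidates, and exact values of $w^\diamond$.

In round~1, $\eps_1=\sqrt{\ln(160)/402}\approx0.112<1/8$ and $W_1=1$. Let
$y=\hat v_2^1(G)\le1/2$. The left side of \eqref{eq:test} is $y+4\eps_1<1$ for
$(2,G)$ and $(1,\emptyset)$, and exceeds $1$ for the other two pairs. Hence
$\hat v_2(G)=y$ and $\he=\sqrt{\ln(80)/(2\cdot10^8)}<1.5\cdot10^{-4}$. Since
$402y$ is an integer and $402/4=100.5$, every run has
\[
|y-1/4|\ge1/804>4\he .
\]

For $p\in[0,1/2]$, let $O_p$ be the outcome in which buyer~1 receives the good,
the good costs $p$ for both buyers, and the empty bundle is free. This outcome
is RM, and buyer~1 has no positive gain in either market. Buyer~2's gain from
the good is $1/4-p$ in $\MD$ and $y-p$ in $\hat M$. Therefore:
\begin{itemize}
\item if $y>1/4$, then $O_{1/4}\in\CE(\MD)$ but
$O_{1/4}\notin\CE_{2\he}(\hat M)$;
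\item if $y<1/4$, then $O_y\in\CE(\hat M)\subseteq\CE_{2\he}(\hat M)$ but
$O_y\notin\CE_{4\he}(\MD)$.
\end{itemize}
By symmetry, each case has probability $1/2$.
\end{proof}

Increasing $t_2$ defeats any other constants in place of $2$ and $4$. Nor does
it help to delete pruned values from the output, or to set them to zero. Then
$O_0$ is an exact equilibrium of the learned market, while buyer~2's true gain
is $1/4$.

The obstruction is not specific to EAP. With the general pricings for which
\eqref{eq:claim} is stated, \cite[Theorem~1]{ACG} has the following converse.

\begin{theorem}[Necessity of Uniform Approximation]\label{thm:converse}
If $\CE(M)\subseteq\CE_{2\eps}(M')\subseteq\CE_{4\eps}(M)$, then
$\|M-M'\|_\infty\le4\eps$.
\end{theorem}

\begin{proof}
Let $\A$ maximize welfare in $M$, and let $e_i=v'_i-v_i$. With prices $v_i$, this
allocation is a CE of $M$ in which all gains are zero. The first inclusion and
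\eqref{eq:gain} give $e_i(T)-e_i(S_i)\le2\eps$ for all $(i,T)$.

Now set $P_i(S_i)=v'_i(S_i)+2\eps$, and $P_i(T)=v'_i(T)$ for $T\ne S_i$. The
last inequality gives $P_i(T)-P_i(S_i)\le v_i(T)-v_i(S_i)$ for all $(i,T)$.
Summing over buyers and using the optimality of $\A$ shows that $(\A,\Pc)$ is
RM. In $M'$, every $T\neq S_i$ has gain exactly $2\eps$. The second inclusion and
\eqref{eq:gain} thus give $e_i(S_i)-e_i(T)\le2\eps$.

So every $e_i(T)$, including $e_i(\emptyset)=0$, is within $2\eps$ of
$e_i(S_i)$. Hence $|e_i(T)|\le4\eps$.
\end{proof}

\section{Conclusion and Future Directions}

Pruning by welfare preserves equilibrium allocations, but it discards
information about equilibrium prices. The original guarantee for EAP asks for
both, and so cannot hold unless all values are learned. A market maker who wants
one approximate CE loses nothing by pruning: any CE of the optimistic market is
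a $2\he$-approximate CE of the true market, with high probability. A natural next
question is which values must be learned in order to approximate the whole set
of \emph{linear} equilibrium prices, a setting that Theorem~\ref{thm:converse}
does not cover.

\section*{Appendix}

\subsection*{Theoretical Proofs}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
Lemma~\ref{lem:transfer}, with $a=0$ and $b=2\he$, gives
$\mathcal{C}\subseteq\CE_{4\he}(\MD)$.

Let $\A$ be a CE allocation of $\MD$. As shown in the proof of
Theorem~\ref{thm:main}, it maximizes welfare and lies in $\I$. Set
$P_i(S_i)=v_i^+(S_i)+2\he$, and $P_i(T)=v_i^+(T)$ for $T\ne S_i$. All gains in
$M^+$ are at most $2\he$, so it remains to check RM against each allocation
$\U$. If $\U$ lies in $\I$, then $v\le v^+\le v+2\he$ on $\I$ gives
$P_i(U_i)-P_i(S_i)\le v_i(U_i)-v_i(S_i)$, and the right sides sum to at most
zero. Otherwise, Lemma~\ref{lem:prune} gives
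\[
\sum_iP_i(U_i)\le w_{M^+}(\U)+2n\he<w^*(\MD)+2n\he\le\sum_iP_i(S_i).\qedhere
\]
\end{proof}

\subsection*{Other Readings of the Pruning Step}

Suppose that $W_k$ is the maximum of $\hat w_k$ over \emph{all} allocations,
with some value assigned to the pairs already pruned. Apart from the test
\eqref{eq:test}, our guarantees use $W_k$ only through the last step of
\eqref{eq:chain}:
\begin{equation}\label{eq:W}
W_k\le w^*(\MD)+n\eps_k\qquad\text{in an accurate run.}
\end{equation}
If pruned pairs count as zero, then \eqref{eq:W} holds because true values are
nonnegative.

If they keep their last estimates, we prove \eqref{eq:W} by induction on $k$.
An allocation $\U$ lying in $\I_k$ has $\hat w_k(\U)\le w^*(\MD)+n\eps_k$ by
accuracy, which settles $k=1$. For any other $\U$, let $l$ be the last round
before $k$ in which a pair of $\U$ was pruned. Under this reading, $w^\diamond$
bounds the other buyers' welfare with the retained estimates included. So
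\eqref{eq:test} and the induction hypothesis give
\[
\hat w_l(\U)<W_l-2n\eps_l\le w^*(\MD)-n\eps_l .
\]
Each pair of $\U$ either has the same estimate in rounds $l$ and $k$, or is
active in both, in which case its estimate moves by at most $\eps_l+\eps_k$.
Hence $\hat w_k(\U)\le\hat w_l(\U)+n(\eps_l+\eps_k)<w^*(\MD)+n\eps_k$, as
required.

Under every reading, \eqref{eq:chain} shows that optimal allocations of $\MD$
survive each round of an accurate run. The additional stopping condition
$\I_k=\emptyset$ in~\cite{ACG} therefore never occurs in such a run. Finally,
Theorem~\ref{thm:counter} prunes only in round~1, where all the readings
coincide.

\end{document}
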